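\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Fcal}{{\cal F}}
\newcommand{\Reg}{\mathop{{\rm{Reg}}}\nolimits}
\newcommand{\tr}{\mathop{{\rm{tr}}}\nolimits}
\newcommand{\diag}{\mathop{{\rm{diag}}}\nolimits}
\newcommand{\inorm}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcounter{append}
\renewcommand{\theappend}{\Alph{append}}
\newcommand{\appendixsection}[1]{\refstepcounter{append}
\section*{Appendix \Alph{append}. #1}}

\title{Ridge Regression with a Learned Ridge Is Nearly Optimal on
Every Signal Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
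This paper constructs a polynomial-time algorithm for on-line
regression with the square loss that competes with any class built
from balls of unitarily invariant norms by linear maps, sections,
sums, and intersections. On every sequence of bounded signals its
regret is within a polylogarithmic factor of the best regret
achievable with advance knowledge of that sequence and unlimited
computation. Corollaries cover $\ell_p$ and Schatten balls, total
variation on arbitrary graphs, and multiple kernels.
\end{abstract}

\section{Introduction}

Ridge regression is cheap to compute, and its on-line performance
adjusts to the signals that actually occur. Zhdanov and Kalnishkan
\cite{ZK} proved an identity between its on-line and batch losses and
deduced that the regret of the clipped method is at most
$4Y^2\ln\det(I+K_T/a)$, where $Y$ bounds the outcomes and $K_T$ is the
kernel matrix of the observed signals. The linear case goes back to
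\cite{AW}; see also \cite{Vovk}.

Both properties come from the Euclidean norm in the penalty. Much of
regression uses other norms, such as the $\ell_1$ norm, the trace
norm, or total variation. This paper shows that both properties can be
kept for a wide family of such norms. We measure an algorithm against
the strongest benchmark that depends on the signals alone: the minimax
regret $V_T$ of a learner who is shown $x_1,\ldots,x_T$ before the game
begins. Our algorithm sees the signals one at a time, spends polynomial
time on each, and has regret at most $Y^2+V_T$ times a polylogarithmic
factor, on every bounded sequence. The same holds with $V_T$ replaced
by the amount by which batch least squares overfits pure noise on these
signals. As far as we know, no efficient algorithm with either guarantee
was available even for the $\ell_1$ ball.

The proof starts from an extension of the identity of \cite{ZK}. It
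allows the ridge to be a matrix that changes from step to step, at the
price of an auxiliary game with linear loss. We learn this matrix from
the signals by a multiplicative rule. The ridge regression solutions
computed along the way are then used to build random outcomes on which
{\em every} learner does almost as badly as our algorithm. Certifying
an on-line algorithm by a dual solution that it constructs is the
primal--dual method of competitive analysis \cite{BN,KMS}. We also
borrow the dual view of on-line learning \cite{SSS}, growing quadratic
regularisers \cite{DHS}, matrix exponential weights with a second-order
correction \cite{TRW,SL}, and the approximation of symmetric norms by
sums of largest entries \cite{ANNRW,CS}.

Corollary~\ref{cor_all} gives one algorithm that is nearly optimal for
all unitarily invariant norms at once. Corollary~\ref{cor_entropy}
turns the usual batch entropy bounds for the observed sample into
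regret bounds. We show that some logarithmic factor is unavoidable. We
also answer the question in \cite{ZK} about the optimality of the bound
for clipped linear ridge regression: its leading term $4Y^2n\ln T$ is
exact.

Earlier results outside Hilbert spaces are of several kinds. Worst-case
rates for general classes are found in \cite{RS} in terms of sequential
entropy, without an efficient algorithm. Efficient methods with optimal
or nearly optimal worst-case rates exist for $\ell_1$ balls \cite{GY},
H\"older and Besov balls \cite{GG,LGW}, and total variation on paths
and grids \cite{BW,CG}. The sparsity bounds of \cite{Ger} rely on
mixtures that are not known to be computable in polynomial time. In
\cite{ZCK} a Banach lattice is handled by fitting a kernel to the
signals, which is close to our approach, but all signals must be known
in advance and the bounds are at least of order $\sqrt T$. Advance
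knowledge is also used in \cite{QRZ}. The closest work in its aim is
\cite{FRS}, where regret on each sequence is bounded by its Rademacher
average. That is the right benchmark for the absolute loss. For the
square loss it can be of order $\sqrt T$ when $V_T$ is of order
$\ln T$. The algorithms of \cite{FRS} also need a computable Burkholder
function for the norm; a substitute for the trace-norm ball is given in
\cite{FRS2}.

The plan of the paper is this. Section~\ref{sect_setting} defines the
classes and the benchmarks. Section~\ref{sect_main} states the theorem
and Section~\ref{sect_cor} draws corollaries from it.
Section~\ref{sect_alg} contains the identity, the algorithm, and an
upper bound on its regret. Section~\ref{sect_lower} obtains matching
lower bounds and completes the proof.
Appendices~\ref{app_growth}--\ref{app_det} prove three matrix lemmas,
and Appendix~\ref{app_four} deals with clipped ridge regression.

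\section{Constrained Regression in On-line and Batch Settings}
\label{sect_setting}

\subsection{Classes}

We write $X'$ for the transpose of a matrix, $\|X\|_\infty$ for its
largest singular value, and $\|X\|_1$ for the sum of its singular
values (the {\em trace norm}). We put $\langle X,Z\rangle=\tr(X'Z)$.
The Euclidean norm of a vector is $|\cdot|$, and $X\preceq Z$ means
that $Z-X$ is positive-semidefinite.

A {\em class} is a bounded convex set $\Fcal\subset\R^n$ with
$\Fcal=-\Fcal$. An element $f$ predicts $f'x$ on a signal $x\in\R^n$.
A {\em description} of $\Fcal$ consists of a linear map
$\pi:\R^d\to\R^n$ and linear maps $A_0,A_1,\ldots,A_m$ from $\R^d$ to
symmetric matrices of orders $N_0,N_1,\ldots,N_m$ such that
\begin{equation}
\label{eq_norm}
\|\theta\|=\max\left(\|A_0\theta\|_\infty,\|A_1\theta\|_1,\ldots,
\|A_m\theta\|_1\right)
\end{equation}
is a norm on $\R^d$ and, for some $D\ge1$,
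\begin{equation}
\label{eq_sandwich}
\Fcal\subseteq\{\pi\theta:\|\theta\|\le1\}\subseteq D\Fcal\enspace.
\end{equation}
We call $D$ the {\em distortion} and $N=\max(3,N_0+\ldots+N_m)$ the
{\em size}. Since (\ref{eq_norm}) is a norm, $d\le N^2$.

Constraints on rectangular matrices fit this form, because the
symmetric matrix
$\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$ has norms
$\|X\|_\infty$ and $2\|X\|_1$. Several constraints on
$\|\cdot\|_\infty$ merge into one block-diagonal constraint. Linear
equations on $\theta$ are imposed by passing to a subspace. Diagonal
matrices show that a symmetric polytope with $2N$ facets or with $2N$
vertices has a description of size $N$ and distortion~1 (for $N\ge3$).

A matrix norm is {\em (unitarily) invariant} if it depends only on the
singular values. Restricting invariant norms to diagonal matrices gives
all norms on vectors that are unchanged by permutations and sign
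changes of the coordinates \cite[Section~IV.2]{Bhatia}. Examples are
the Schatten, $\ell_p$, Lorentz, and Orlicz norms.

\begin{proposition}
\label{prop_classes}
The unit ball of any invariant norm on $\mu\times\nu$ matrices has a
description of size $2J(\mu+\nu)$ and distortion $2J$, where
$J=\lfloor\log_2\min(\mu,\nu)\rfloor+1$. Taking a linear image or a
section by a subspace increases neither size nor distortion. Under
Minkowski sums and intersections of any number of classes, sizes add
and the distortion is the largest of the distortions.
\end{proposition}

\begin{proof}
Denote the norm by $\inorm{\cdot}$. Let $E_k$ have $k$ singular values
equal to 1 and the rest equal to 0. For $0\le j<J$ let $a_j$ be
$1/\inorm{E_{2^j}}$ rounded up to a power of~2. Take
$\theta=(X_0,\ldots,X_{J-1})$, $\pi\theta=\sum_jX_j$, and the
constraints
\begin{equation}
\label{eq_profile}
\|X_j\|_\infty\le a_j\enspace,\qquad\|X_j\|_1\le2^ja_j\enspace.
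\end{equation}
If $\inorm{X}\le1$, the $2^j$th largest singular value of $X$ is at
most $a_j$. Hence (\ref{eq_profile}) holds when $X_j$ collects the
terms numbered $2^j,\ldots,2^{j+1}-1$ in the singular value
decomposition of $X$. Conversely, (\ref{eq_profile}) says that the
singular values of $X_j$ are weakly majorised by those of
$a_jE_{2^j}$. Fan's dominance theorem \cite[Section~IV.2]{Bhatia} gives
$\inorm{X_j}\le2$, so $\inorm{\pi\theta}\le2J$.

For an image, compose $\pi$ with the map. For a section, require
$\pi\theta$ to lie in the subspace. For a sum or an intersection, use
one variable $\theta_j$ for each class and keep all the constraints.
Then either add the vectors $\pi_j\theta_j$ or require them to be
equal.
\end{proof}

\subsection{On-line, Semi-on-line, and Batch Settings}

Fix a known $Y>0$. In the {\em on-line} setting the learner follows the
protocol below. Nothing is assumed about how signals and outcomes are
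chosen.

\begin{protocol}
{\tt\upshape
\begin{tabbing}
\quad\=\quad\=\kill\\
for $t=1,2,\ldots$\\
\> a signal $x_t\in\R^n$ is revealed\\
\> the learner predicts $\gamma_t\in\R$\\
\> an outcome $y_t\in[-Y,Y]$ is revealed\\
endfor
\end{tabbing}
}
\end{protocol}

The {\em regret} with respect to $\Fcal$ is
\begin{equation*}
\Reg_T=\sum_{t=1}^T(\gamma_t-y_t)^2-
\inf_{f\in\Fcal}\sum_{t=1}^T(f'x_t-y_t)^2\enspace.
\end{equation*}

In the {\em semi-on-line} (or transductive) setting the learner is told
$T$ and $x_1,\ldots,x_T$ at the start, and only the outcomes arrive
sequentially. Let
\begin{equation*}
V_T=V(\Fcal;x_1,\ldots,x_T)=\inf\ \sup_{y_1,\ldots,y_T\in[-Y,Y]}\Reg_T
\enspace,
\end{equation*}
where the infimum is over all semi-on-line strategies, computable or
not. Every regret bound that depends only on the signals is at least
$V_T$.

In the {\em batch} setting the whole sample is available. Throughout,
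$\varepsilon_1,\varepsilon_2,\ldots$ are independent uniform random
signs. The quantity
\begin{equation*}
B_T=B(\Fcal;x_1,\ldots,x_T)=TY^2-
\E\inf_{f\in\Fcal}\sum_{t=1}^T(f'x_t-Y\varepsilon_t)^2
\end{equation*}
shows how much least squares over $\Fcal$ overfits noise. It is the
{\em offset Rademacher complexity}, which is used to bound the risk of
batch regression \cite{LRS}.

\section{The Theorem}
\label{sect_main}

We call a sequence of signals {\em bounded} for $\Fcal$ if
$|f'x_t|\le Y$ for all $f\in\Fcal$ and all $t$, so that the class
predicts within the range of the outcomes. Running time is counted in
exact real arithmetic, with square roots, exponentials, and the
spectral decomposition of a symmetric matrix as available operations.

\begin{theorem}
\label{th_main}
There are an absolute constant $C$ and a deterministic on-line
algorithm with the following properties. The algorithm is given $Y$ and
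a description of a class $\Fcal\subset\R^n$ of size $N$ and distortion
$D$. Its time per step is polynomial in $N$ and $n$. For every $T$,
every sequence $x_1,\ldots,x_T$ bounded for $\Fcal$, and all
$y_1,\ldots,y_T\in[-Y,Y]$,
\begin{align}
\label{eq_main_V}
\Reg_T&\le CD\,(Y^2+V_T)\,\ln^{7/2}\!\left(ND(1+V_T/Y^2)\right)
\enspace,\\
\label{eq_main_B}
\Reg_T&\le CD\,(Y^2+B_T)\,\ln^{9/2}(NDT)\enspace.
\end{align}
\end{theorem}

For the classes generated by Proposition~\ref{prop_classes} we have
$D=O(\ln N)$, so both factors are polylogarithmic. Inequality
(\ref{eq_main_V}) says that knowledge of the future signals and
unlimited computing power are together worth no more than such a
factor, on each individual sequence. Inequality (\ref{eq_main_B})
compares on-line regression with batch regression on the same signals.
The algorithm needs no information about $T$, $V_T$, or $B_T$.

\subsection{Limits of the Theorem}

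We make no claim that the exponents $7/2$ and $9/2$ or the degree of
the polynomial are the best possible. However the factor cannot be
replaced by a constant, whatever the running time.

\begin{proposition}
Let $Y=1$, $T\ge2$, and $N=2^T$, and let $\Fcal$ be the unit $\ell_1$
ball in $\R^N$. For every on-line algorithm there are bounded signals
and outcomes such that $\Reg_T\ge T$ and $V_T=O(\sqrt{T\ln T})$. The
ratio is thus $\Omega(\sqrt{\ln N/\ln\ln N})$.
\end{proposition}

\begin{proof}
Index the coordinates by $\sigma\in\{-1,1\}^T$. Let coordinate $\sigma$
of $x_t$ equal $\sigma_t$ if $\sigma_s=y_s$ for all $s<t$, and 0
otherwise. Choose $y_t=\pm1$ with $y_t\gamma_t\le0$. The learner loses
at least $T$, while the coordinate $\sigma=(y_1,\ldots,y_T)$ loses
nothing.

As a function of $t$, coordinate $\sigma$ is determined by the first
place where $\sigma$ differs from the outcomes. The predictions of
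$\Fcal$ therefore form the convex hull of at most $2T+2$ vectors in
$[-1,1]^T$. A semi-on-line learner knows these vectors, and the
exponentiated gradient method has regret $O(\sqrt{T\ln T})$ against
their convex hull \cite[Section~2.5]{CBL}.
\end{proof}

Boundedness cannot be dropped either, even for a disc in $\R^2$. There
$V_T=O(Y^2\ln T)$ for signals of any magnitude \cite{GGHS}, but no
on-line algorithm has sublinear regret uniformly in the magnitude
\cite{CQRZ}.

\section{Corollaries}
\label{sect_cor}

\subsection{All Invariant Norms at Once}

The learner does not have to choose the norm or the radius.

\begin{corollary}
\label{cor_all}
Let $A$ be an injective linear map from $\R^n$ to $\mu\times\nu$
matrices, $s=\mu+\nu+1$, and $l\ge1$ an integer. There is a single
on-line algorithm, with time per step polynomial in $s$ and $l$, such
that the following holds. For every invariant norm with
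$2^{-l}\le\inorm{E_1}\le2^l$ and every sequence bounded for
$\Fcal=\{f:\inorm{Af}\le1\}$, the regret with respect to $\Fcal$
satisfies
\begin{equation*}
\Reg_T\le C_1(Y^2+V_T)\ln^{9/2}\!\left(s(1+V_T/Y^2)\right)
+2Y^2\ln(2l+1)\enspace,
\end{equation*}
where $C_1$ is an absolute constant.
\end{corollary}

\begin{proof}
Proposition~\ref{prop_classes} describes $\Fcal$ with $N=O(s\ln s)$ and
$D=O(\ln s)$. The description depends on the norm only through
$a_0,\ldots,a_{J-1}$. Since
$\inorm{E_k}\le\inorm{E_{2k}}\le2\inorm{E_k}$, each $a_{j+1}$ equals
$a_j$ or $a_j/2$. There are thus at most $(2l+1)2^{J-1}\le(2l+1)s$
descriptions. Run the algorithm of Theorem~\ref{th_main} on each and
merge the predictions by the aggregating algorithm. Its loss exceeds
that of the best of $K$ experts by at most $2Y^2\ln K$ \cite{Vovk}.
\end{proof}

\subsection{Bounds in Terms of Entropy}

Below, $\tilde O$ hides powers of $\ln(NDT)$.

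\begin{corollary}
\label{cor_entropy}
Under the conditions of Theorem~\ref{th_main}, suppose that for every
$\epsilon\in(0,1]$ the set $\{(f'x_1,\ldots,f'x_T):f\in\Fcal\}$ can be
covered by $\exp(K\epsilon^{-p})$ Euclidean balls of radius
$\epsilon Y\sqrt T$. Then, with constants depending on $K$ and $p$,
\begin{equation*}
\Reg_T=
\begin{cases}
\tilde O\left(DY^2T^{p/(p+2)}\right)&\text{if $0<p<2$;}\\
\tilde O\left(DY^2T^{1-1/p}\right)&\text{if $p\ge2$.}
\end{cases}
\end{equation*}
\end{corollary}

\begin{proof}
The chaining bound of \cite{LRS} gives $B_T=O(Y^2T^{p/(p+2)})$ for
$p<2$ and $B_T=O(Y^2T^{1-1/p}\ln(2T))$ for $p\ge2$. Apply
(\ref{eq_main_B}).
\end{proof}

These are the rates of \cite{RS}. Here they need only the ordinary
entropy of the observed sample, and they are attained efficiently
without knowledge of $p$.

For example, let $Y=1$, let the signals consist of $N$ binary features,
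and let $\Fcal$ be the unit $\ell_1$ ball. The worst-case regret is of
order $\sqrt{T\ln N}$ for $T\le N\le2^T$ \cite{GY}. If the features
have VC dimension $v\ge1$ on the observed signals, the hypothesis holds
with $p=2v/(v+1)$ \cite[Section~2.6]{VW}. The regret is then
$\tilde O(T^{v/(2v+1)})$ for all outcomes and every order of arrival.

\subsection{Graphs and Kernels}

Let the signals be vertices of a graph with $\nu$ vertices and $\mu$
edges. The class of functions $f$ on the vertices with
\begin{equation*}
\max_v|f(v)|\le Y\enspace,\qquad
\sum_{\text{edges }\{u,v\}}|f(u)-f(v)|\le b
\end{equation*}
has a description of size $\max(3,\nu+\mu)$ and distortion 1, and every
sequence is bounded for it. So the algorithm is nearly optimal for
total variation on every graph and every sequence of vertices. The sum
may be replaced by an $\ell_p$ norm of weighted differences. This
covers Sobolev classes on graphs and Lipschitz classes on finite metric
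spaces.

Next take $m$ kernels ${\cal K}_i$ on an arbitrary domain, with
${\cal K}_i(x,x)\le1$. Consider the sums $f_1+\ldots+f_m$, where $f_i$
belongs to the reproducing kernel Hilbert space of ${\cal K}_i$ and the
norms of the $f_i$ add up to at most $Y$. If $T$ is known,
Gram--Schmidt orthogonalisation assigns coordinates in $\R^T$ to each
${\cal K}_i(x_t,\cdot)$ as soon as $x_t$ arrives. The sum of the norms
of $m$ vectors is the trace norm of the block-diagonal matrix having
them as blocks. Theorem~\ref{th_main} therefore applies to multiple
kernel regression with $N=O(mT)$ and $D=1$.

\section{An Identity and the Algorithm}
\label{sect_alg}

Dividing signals and outcomes by $Y$, we assume $Y=1$. We also write
$x_t$ for $\pi'x_t\in\R^d$, so that $f=\pi\theta$ predicts
$\theta'x_t$. By (\ref{eq_sandwich}) it is enough to compete with all
$\theta$ such that $\|\theta\|\le1$.

\subsection{The Identity}

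\begin{lemma}
\label{lem_identity}
Take any predictions $\gamma_t$ and any vectors
$c_t=(c_{t,1},\ldots,c_{t,t})'\in\R^t$. Put $e_t=y_t-\gamma_t$.
Starting from the empty vector $p_0$, define
\begin{equation*}
p_t=\begin{pmatrix}p_{t-1}\\\gamma_t\end{pmatrix}+e_tc_t\enspace,\quad
\xi_t=x_t-\sum_{s\le t}c_{t,s}x_s\enspace,\quad
v_t=\gamma_t-c_t'\begin{pmatrix}p_{t-1}\\\gamma_t\end{pmatrix}\enspace.
\end{equation*}
Then for every $\theta\in\R^d$
\begin{multline*}
\sum_{t=1}^Te_t^2-\sum_{t=1}^T(\theta'x_t-y_t)^2
+\sum_{t=1}^T(p_{T,t}-\theta'x_t)^2=\\
\sum_{t=1}^Te_t^2|c_t|^2+2\sum_{t=1}^Te_t(\theta'\xi_t-v_t)\enspace.
\end{multline*}
\end{lemma}

\begin{proof}
Compare the increments on step $t$. The first two sums on the left
together change by
$-2e_t(\gamma_t-\theta'x_t)-(\gamma_t-\theta'x_t)^2$. The third changes
by
\begin{equation*}
(\gamma_t-\theta'x_t)^2+2e_t\Bigl(\gamma_t-v_t-
\sum_{s\le t}c_{t,s}\theta'x_s\Bigr)+e_t^2|c_t|^2\enspace.
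\end{equation*}
The total is $e_t^2|c_t|^2+2e_t(\theta'\xi_t-v_t)$.
\end{proof}

The learner may thus explain a part of $x_t$ by the signals seen so
far and pay $|c_t|^2$ for doing so. The residual $\xi_t$ enters a game
with linear loss.

\begin{remark}
The lemma contains the identity of \cite{ZK}. Let
$h_t=(aI+\sum_{s\le t}x_sx_s')^{-1}x_t$ and $c_{t,s}=h_t'x_s$. Ridge
regression predicts $\gamma_t=\theta_{t-1}'x_t$, where $\theta_0=0$ and
$\theta_t=\theta_{t-1}+e_th_t$. Then $p_{t,s}=\theta_t'x_s$,
$\xi_t=ah_t$, and $v_t=\theta_{t-1}'\xi_t$. For $\theta=\theta_T$ the
last sum in the lemma, with its factor 2, telescopes to
$a|\theta_T|^2+a\sum_te_t^2|h_t|^2$. Since
$|c_t|^2+a|h_t|^2=h_t'x_t$, we obtain
\begin{equation}
\label{eq_ZK}
\sum_{t=1}^Te_t^2(1-h_t'x_t)=\min_\theta\left(
\sum_{t=1}^T(\theta'x_t-y_t)^2+a|\theta|^2\right)\enspace.
\end{equation}
\end{remark}

\subsection{Learning the Ridge}

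For a positive-definite matrix $w$ let $L_wX=(wX+Xw)/2$. This is a
self-adjoint operator on symmetric matrices with
$\langle X,L_wX\rangle=\tr(wX^2)$. Hence $L_w$ is positive-definite and
increases with $w$, while $L_w^{-1}$ decreases with $w$.

The algorithm maintains positive-definite matrices $w_0,\ldots,w_m$ of
orders $N_0,\ldots,N_m$ and positive numbers $k_1,\ldots,k_m$. They
define the operators
\begin{equation*}
Q_0=L_{w_0}\enspace,\qquad Q_i=k_iL_{w_i}^{-1}\quad(i\ge1)\enspace.
\end{equation*}
The {\em ridge} is the positive-definite $d\times d$ matrix
$\sum_iA_i^*Q_iA_i$, where $A_i^*$ is the adjoint of $A_i$. A
{\em pass} on step $t$ computes
\begin{equation}
\label{eq_pass}
\begin{gathered}
h=\Bigl(\sum_{i=0}^mA_i^*Q_iA_i+\sum_{s\le t}x_sx_s'\Bigr)^{-1}x_t
\enspace,\qquad c=(h'x_s)_{s\le t}\enspace,\qquad\delta=h'x_t\enspace,\\
r_i=Q_iA_ih\enspace,\qquad q_i=\langle r_i,A_ih\rangle\enspace,\qquad
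z_0=A_0h\enspace,\qquad z_i=r_i/k_i\quad(i\ge1)\enspace.
\end{gathered}
\end{equation}
In other words, $h$ is the ridge regression solution for the outcomes
$0,\ldots,0,1$. The whole algorithm is as follows; the prediction rule
(\ref{eq_prediction}) is given in the next subsection.

\begin{protocol}
\label{prot_alg}
{\tt\upshape
\begin{tabbing}
\quad\=\quad\=\kill\\
let $M=N^2$, $w_i=I/N$ for $i\ge0$, $k_i=1/N$ for $i\ge1$\\
for $t=1,2,\ldots$\\
\> receive $x_t$\\
\> repeat $M$ times\\
\>\> compute the quantities (\ref{eq_pass})\\
\>\> add $w_i^{1/2}z_i^2w_i^{1/2}/M$ to $w_i$ for $i\ge0$\\
\>\> add $q_i/M$ to $k_i$ for $i\ge1$\\
\> let $h_t,c_t,\delta_t,r_{t,i}$ be the means of $h,c,\delta,r_i$ over
these passes\\
\> predict $\gamma_t$ by (\ref{eq_prediction})\\
\> receive $y_t$ and form $e_t,p_t$ as in Lemma~\ref{lem_identity}\\
endfor
\end{tabbing}
}
\end{protocol}

The update of $w_0$ raises the ridge in directions where $h$ is often
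large. The update of $w_i$, $i\ge1$, lowers it in directions where
residuals accumulate. The passes do not use the outcomes, so all
quantities in (\ref{eq_pass}) are functions of the signals alone.

The equation for $h$ reads $\sum_iA_i^*r_i=x_t-\sum_{s\le t}(h'x_s)x_s$.
Multiplying it by $h'$ gives $\delta=|c|^2+\sum_iq_i$. The last entry of
$c$ is $\delta$, all $q_i$ are non-negative, and $\sum_iq_i>0$ unless
$h=0$. Therefore $0\le\delta<1$. Averaging over the passes yields
\begin{equation}
\label{eq_averages}
\xi_t=\sum_{i=0}^mA_i^*r_{t,i}\enspace,\qquad c_{t,s}=h_t'x_s\enspace,
\qquad|c_t|^2\le\delta_t=c_{t,t}<1\enspace.
\end{equation}

Fix $T$ and put
\begin{equation*}
\Delta=\sum_{t=1}^T\delta_t\le T\enspace,\qquad
\lambda=\ln(N(1+\Delta))\ge\ln3\enspace.
\end{equation*}
We will bound the regret from above, and $V_T$ and $B_T$ from below, in
terms of $\Delta$. Let $\bar w_i$ and $\bar k_i$ be the values after
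step $T$. The sign $\sum_{\rm p}$ denotes summation over all $MT$
passes.

The matrices $w_i$ need not commute with their increments. The next
lemma, proved in Appendix~\ref{app_growth}, shows that multiplicative
growth nevertheless controls the sum of the relative increments.

\begin{lemma}
\label{lem_growth}
Let $P_0=I$ and $P_j=P_{j-1}+P_{j-1}^{1/2}R_jP_{j-1}^{1/2}$, where
$0\preceq R_j\preceq I$, $j=1,\ldots,K$. If $\tr P_K\le b$ and $b\ge3$,
then $\|\sum_jR_j\|_\infty\le5\ln^2b$.
\end{lemma}

\begin{lemma}
\label{lem_weights}
We have $\tr\bar w_0+\sum_{i\ge1}\bar k_i\le1+\Delta$ and
$\|\frac1M\sum_{\rm p}(A_0h)^2\|_\infty\le5\lambda^2$. For $i\ge1$,
\begin{equation*}
\frac1M\sum\nolimits_{\rm p}\frac{q_i}{k_i}\le\tr\bar w_i\le3\lambda
\enspace,\qquad
\Bigl\|\sum_{t=1}^Tr_{t,i}^2\Bigr\|_\infty^{1/2}\le7\lambda\bar k_i
\enspace.
\end{equation*}
\end{lemma}

\begin{proof}
By (\ref{eq_pass}), $\tr(w_0z_0^2)=q_0$. For $i\ge1$ we have
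$A_ih=L_{w_i}z_i$ and so $\tr(w_iz_i^2)=q_i/k_i$. The quantity
$\tr w_0+\sum_ik_i$ starts at $(N_0+m)/N\le1$ and grows by
$\sum_iq_i/M\le\delta/M$ in a pass. This proves the first claim.

For $i\ge1$, a pass adds $u=q_i/(Mk_i)\le1$ to $\tr w_i$ and multiplies
$k_i$ by $1+u$. Since $u\le2\ln(1+u)$, we get
$\tr\bar w_i\le1+2\ln(N\bar k_i)\le3\lambda$.

As $w_i\succeq I/N$, $k_i\ge1/N$, and $q_i\le1$, we have
$\|z_i\|_\infty^2\le N\tr(w_iz_i^2)\le M$ for every $i\ge0$. So
Lemma~\ref{lem_growth} applies to the matrices $Nw_i$ with
$R_j=z_i^2/M$. For $i=0$ take $b=N(1+\Delta)$ to obtain the second
claim. For $i\ge1$ take $b=3N\lambda$, so that $\ln b\le3\lambda$. The
square of a mean of symmetric matrices is at most the mean of their
squares, and hence
\begin{equation*}
\sum_tr_{t,i}^2\preceq\frac1M\sum\nolimits_{\rm p}k_i^2z_i^2
\preceq45\lambda^2\bar k_i^2I\enspace.\qedhere
\end{equation*}
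\end{proof}

\subsection{The Predictions}

By (\ref{eq_averages}),
$\theta'\xi_t=\sum_i\langle A_i\theta,r_{t,i}\rangle$. The linear game
thus splits into one game for each constraint. In the $i$th game we see
$r_{t,i}$, output a number $u_{t,i}$, and then learn $e_t$. For $i\ge1$
we use the following form of matrix exponential weights, proved in
Appendix~\ref{app_mw}.

\begin{lemma}
\label{lem_mw}
Let $r_1,r_2,\ldots$ be symmetric matrices of a common order at most
$N$, where $N\ge3$, and let $|e_t|\le2$. One can compute $u_t$ from
$r_1,\ldots,r_t$ and $e_1,\ldots,e_{t-1}$, in time per step polynomial
in $N$, so that for all $T$ and all symmetric $X$ with $\|X\|_1\le1$
\begin{equation*}
\sum_{t=1}^Te_t(\langle X,r_t\rangle-u_t)\le
32\,\Bigl\|\sum_{t=1}^Tr_t^2\Bigr\|_\infty^{1/2}\ln N\enspace.
\end{equation*}
\end{lemma}

For $i=0$ let $L_t$ be the operator $L_{w_0}$ after the passes of step
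$t$. Put $S_t=\sum_{s\le t}e_sr_{s,0}$ and
$u_{t,0}=\langle r_{t,0},L_t^{-1}S_{t-1}\rangle$. With
$u_t=\sum_{i=0}^mu_{t,i}$, the prediction is
\begin{equation}
\label{eq_prediction}
\gamma_t=\max(-1,\min(1,\tilde\gamma_t))\enspace,\qquad
\tilde\gamma_t=\frac{u_t+\sum_{s<t}c_{t,s}p_{t-1,s}}{1-\delta_t}
\enspace.
\end{equation}

The time per step does not grow with $t$. Indeed, the past signals and
$p_t$ are needed only through $G_t=\sum_{s\le t}x_sx_s'$ and
$b_t=\sum_{s\le t}p_{t,s}x_s$. The sum in (\ref{eq_prediction}) equals
$h_t'b_{t-1}$, and $b_t=b_{t-1}+\gamma_tx_t+e_tG_th_t$.

\subsection{An Upper Bound on the Regret}

\begin{lemma}
\label{lem_upper}
Protocol~\ref{prot_alg} has $\Reg_T\le452\lambda^2(1+\Delta)$.
\end{lemma}

\begin{proof}
We have $|e_t|\le2$ and
$v_t-u_t=(1-\delta_t)(\gamma_t-\tilde\gamma_t)$. Since $y_t\in[-1,1]$,
clipping ensures that $e_t(\gamma_t-\tilde\gamma_t)\ge0$, and so
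$e_tv_t\ge e_tu_t$. Let $\|\theta\|\le1$. Lemma~\ref{lem_identity} and
(\ref{eq_averages}) bound the regret against $\theta$ by
\begin{equation*}
4\Delta+\sum_{i=0}^m2\sum_{t=1}^T
e_t\left(\langle A_i\theta,r_{t,i}\rangle-u_{t,i}\right)\enspace.
\end{equation*}
By Lemmas~\ref{lem_weights} and~\ref{lem_mw}, the term with $i\ge1$ is
at most $448\lambda^2\bar k_i$.

Consider $i=0$. The operators $L_{w_0}^{-1}$ decrease from pass to
pass. By convexity, $\langle r_{t,0},L_t^{-1}r_{t,0}\rangle$ is
therefore at most the mean of $q_0$ over step $t$, and these means add
up to at most $\tr\bar w_0$. For the same reason
\begin{equation*}
\langle S_t,L_t^{-1}S_t\rangle\le
\langle S_{t-1},L_{t-1}^{-1}S_{t-1}\rangle+2e_tu_{t,0}
+4\langle r_{t,0},L_t^{-1}r_{t,0}\rangle\enspace.
\end{equation*}
Summing over $t$ and using $\|A_0\theta\|_\infty\le1$ we get
\begin{equation*}
2\langle A_0\theta,S_T\rangle\le
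\tr\left(\bar w_0(A_0\theta)^2\right)+\langle S_T,L_T^{-1}S_T\rangle
\le5\tr\bar w_0+2\sum_te_tu_{t,0}\enspace.
\end{equation*}
So the term with $i=0$ is at most $5\tr\bar w_0$. The first claim of
Lemma~\ref{lem_weights} finishes the proof.
\end{proof}

\section{Random Outcomes and a Proof of the Theorem}
\label{sect_lower}

Fix a bounded sequence $x_1,\ldots,x_T$. It determines the vectors
$h_1,\ldots,h_T$. We will use them to construct outcomes that are hard
for any learner.

\subsection{Sums with Random Signs}

Put $\rho=9\lambda^{3/2}$ and
$\varepsilon=(\varepsilon_1,\ldots,\varepsilon_T)'$.

\begin{lemma}
\label{lem_signs}
For every $T\times T$ matrix $O$ with $\|O\|_\infty\le1$,
\begin{equation*}
\Pr\Bigl(\Bigl\|\sum_t(O\varepsilon)_th_t\Bigr\|>\rho\Bigr)\le
\frac1{12}\enspace.
\end{equation*}
In particular, $\|h_t\|\le\rho$ for every $t$.
\end{lemma}

\begin{proof}
We use two known tail bounds. For symmetric matrices $X_s$ of order
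$N_0$ with $\|\sum_sX_s^2\|_\infty\le\sigma^2$, the norm
$\|\sum_s\varepsilon_sX_s\|_\infty$ exceeds $\rho$ with probability at
most $2N_0e^{-\rho^2/(2\sigma^2)}$ \cite[Theorem~4.1]{Tropp}. For
vectors $X_s$ in a Euclidean space with $\sum_s|X_s|^2\le\sigma^2$, the
corresponding probability is at most $2e^{-\rho^2/(2\sigma^2)}$
\cite[Theorem~3.5]{Pinelis}.

Our sum equals $\sum_s\varepsilon_sg_s$ with $g_s=\sum_tO_{ts}h_t$.
Since $O$ is a contraction and $h_t$ is a mean, every linear map
$\Gamma$ into a Euclidean space satisfies
\begin{equation}
\label{eq_contraction}
\sum_s|\Gamma g_s|^2\le\sum_t|\Gamma h_t|^2\le
\frac1M\sum\nolimits_{\rm p}|\Gamma h|^2\enspace.
\end{equation}
Take $\Gamma\theta=(A_0\theta)v$ for a unit vector $v$.
Lemma~\ref{lem_weights} gives
$\|\sum_s(A_0g_s)^2\|_\infty\le5\lambda^2$.

For $i\ge1$ consider the Euclidean norm
$|X|_i^2=\tr\bar w_i\cdot\langle X,L_{\bar w_i}^{-1}X\rangle$. If $U$ is
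symmetric and $\|U\|_\infty\le1$, then
$\langle U,L_{\bar w_i}U\rangle\le\tr\bar w_i$, and the Cauchy--Schwarz
inequality gives $\langle U,X\rangle\le|X|_i$. Hence $\|X\|_1\le|X|_i$.
In every pass
\begin{equation*}
\langle A_ih,L_{\bar w_i}^{-1}A_ih\rangle\le
\langle A_ih,L_{w_i}^{-1}A_ih\rangle=q_i/k_i\enspace.
\end{equation*}
So (\ref{eq_contraction}) and Lemma~\ref{lem_weights} yield
$\sum_s|A_ig_s|_i^2\le(\tr\bar w_i)^2\le9\lambda^2$.

Apply the tail bounds with $\sigma=3\lambda$. The probability in the
lemma is at most $2(N_0+m)e^{-9\lambda/2}\le2N^{-7/2}<1/12$. For the
last claim let $O$ have a single non-zero entry, equal to 1.
\end{proof}

\subsection{The Semi-on-line Setting}

\begin{lemma}
\label{lem_V}
$\Delta\le5\rho DV_T$.
\end{lemma}

\begin{proof}
Let $\chi_t=1$ if $\|\sum_{j\le s}\varepsilon_jh_j\|\le\rho$ for all
$s<t$, and $\chi_t=0$ otherwise. By L\'evy's inequality, the maximum of
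the norms of the partial sums exceeds $\rho$ with at most twice the
probability that the norm of the full sum does. Lemma~\ref{lem_signs}
with $O=I$ thus gives $\E\chi_t\ge5/6$. Put $\kappa=1/(4\rho D)\le1/36$
and
\begin{equation*}
\theta_t=\kappa\sum_{s\le t}\chi_s\varepsilon_sh_s\enspace,\qquad
y_t=\theta_{t-1}'x_t+\varepsilon_t/2\enspace.
\end{equation*}
Then $\|\theta_t\|\le2\rho\kappa=1/(2D)$, so
$\pi\theta_t\in\frac12\Fcal$ by (\ref{eq_sandwich}). The signals are
bounded, and hence $|y_t|\le1$.

A semi-on-line prediction $\gamma_t$ is independent of $\varepsilon_t$.
Every learner therefore has expected loss at least $T/4$. On the other
hand,
\begin{equation*}
y_t-\theta_T'x_t=\varepsilon_t/2-
\kappa\sum_{s\ge t}\chi_s\varepsilon_sh_s'x_t\enspace.
\end{equation*}
Since $\chi_s$ depends only on
$\varepsilon_1,\ldots,\varepsilon_{s-1}$, terms containing different
$\varepsilon_s$ are uncorrelated. Thus
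\begin{equation*}
\E(y_t-\theta_T'x_t)^2=\frac14-\kappa\delta_t\E\chi_t+
\kappa^2\sum_{s\ge t}c_{s,t}^2\E\chi_s\enspace.
\end{equation*}
Sum over $t$, change the order of summation, and use
$|c_s|^2\le\delta_s$. The expected regret against $\pi\theta_T\in\Fcal$
is at least
\begin{equation*}
(\kappa-\kappa^2)\sum_t\delta_t\E\chi_t\ge
\frac{35}{36}\cdot\frac56\,\kappa\Delta\ge\frac{\Delta}{5\rho D}
\enspace.\qedhere
\end{equation*}
\end{proof}

\subsection{The Batch Setting}

Here a determinant links the sequential quantity $\Delta$ to one that
ignores the order of the signals. The next lemma is proved in
Appendix~\ref{app_det}.

\begin{lemma}
\label{lem_det}
A $T\times T$ matrix $Z$ with singular values
$\sigma_1,\ldots,\sigma_T$ satisfies
\begin{equation*}
2\tr Z-\sum_{s\le t}Z_{st}^2\le3\sum_{j=1}^T\ln(1+\sigma_j)\enspace.
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lem_B}
$\Delta\le6\rho D\left(1+\ln(1+\rho DT)\right)B_T$.
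\end{lemma}

\begin{proof}
Let $Z_{st}=h_t'x_s$ for all $s,t\le T$, and let $Z=U\Sigma W'$ be a
singular value decomposition. Put $O=W(I+\Sigma)^{-1}U'$ and
$H=ZO=U\Sigma(I+\Sigma)^{-1}U'$. Then $\|O\|_\infty\le1$ and
$0\preceq H\preceq I$.

Boundedness and $\|h_t\|\le\rho$ give $|Z_{st}|\le\rho D$, so
$\sigma_j\le\rho DT$. The inequality $\ln(1+\sigma)\le\sigma$ can be
rewritten as
$\ln(1+\sigma)\le\frac{\sigma}{1+\sigma}(1+\ln(1+\sigma))$. By
(\ref{eq_averages}) and Lemma~\ref{lem_det},
\begin{equation*}
\Delta\le2\tr Z-\sum_{s\le t}Z_{st}^2\le
3\left(1+\ln(1+\rho DT)\right)\tr H\enspace.
\end{equation*}

It remains to show that $B_T\ge\tr H/(2\rho D)$. Let
$\theta=\sum_t(O\varepsilon)_th_t$. Its predictions on the signals form
the vector $H\varepsilon$. If $\|\theta\|\le\rho$, take
$f=\pi\theta/(\rho D)\in\Fcal$; otherwise take $f=0$. In the first case
the loss of $f$ on the outcomes $\varepsilon$ is below $T$ by
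\begin{equation*}
\frac{2\varepsilon'H\varepsilon}{\rho D}-
\frac{|H\varepsilon|^2}{(\rho D)^2}\ge
\frac{\varepsilon'H\varepsilon}{\rho D}\enspace.
\end{equation*}
We have $\E\varepsilon'H\varepsilon=\tr H$ and
$\E(\varepsilon'H\varepsilon)^2\le(\tr H)^2+2\tr H^2\le3(\tr H)^2$. By
the Cauchy--Schwarz inequality and Lemma~\ref{lem_signs}, the event
$\|\theta\|>\rho$ contributes at most $\sqrt{3/12}\,\tr H=\frac12\tr H$
to $\E\varepsilon'H\varepsilon$. The claim follows.
\end{proof}

\subsection{Combining the Bounds}

Lemma~\ref{lem_V} gives $1+\Delta\le45D\lambda^{3/2}(1+V_T)$. Taking
logarithms,
\begin{equation*}
\lambda\le\ln(ND(1+V_T))+\ln45+\tfrac32\ln\lambda\enspace.
\end{equation*}
Since $\frac32\ln\lambda\le0.6\lambda$, we get
$\lambda=O(\ln(ND(1+V_T)))$. Lemma~\ref{lem_upper} now yields
$\Reg_T=O(D\lambda^{7/2}(1+V_T))$, which is (\ref{eq_main_V}).

For (\ref{eq_main_B}), substitute Lemma~\ref{lem_B} into
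Lemma~\ref{lem_upper} and use $\lambda\le\ln(N(1+T))$. This proves
Theorem~\ref{th_main}.

\appendixsection{A Lemma about Growing Matrices}
\label{app_growth}

This appendix proves Lemma~\ref{lem_growth}. The idea is to recover
$R_j$ from the increment of the matrix logarithm, losing a factor of
order $\ln b$.

\begin{proof}
We have $I\preceq P_j\preceq bI$ and
$\sum_j\tr R_j\le\sum_j\tr(P_{j-1}R_j)\le b$. Fix $j$ and write
$P=P_{j-1}$, $R=R_j$, and $F_s=P^{1/2}(P+sI)^{-1}$ for $s\ge0$. The
matrix
\begin{equation*}
E=(P+sI)^{-1/2}P^{1/2}RP^{1/2}(P+sI)^{-1/2}
\end{equation*}
satisfies $0\preceq E\preceq I$, so $I-(I+E)^{-1}\succeq E/2$.
Multiplying by $(P+sI)^{-1/2}$ on both sides and integrating, we obtain
\begin{equation}
\label{eq_log}
\ln P_j-\ln P=\int_0^\infty\left((P+sI)^{-1}-(P_j+sI)^{-1}\right)ds
\succeq\frac12\int_0^\infty F_sRF_s\,ds\enspace.
\end{equation}

In the rest of this proof $\pi$ is the number $3.14\ldots$ For
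$p\in[1,b]$ we have $\int_0^\infty p^{1/2}(p+s)^{-1}s^{-1/2}ds=\pi$, and
each of the ranges $s<1/b$ and $s>b^2$ contributes at most $2/\sqrt b$.
Hence $G=\int_{1/b}^{b^2}F_ss^{-1/2}ds$ satisfies
$\|\pi I-G\|_\infty\le4/\sqrt b$.

Let $v$ be a unit vector. The Cauchy--Schwarz inequality and
(\ref{eq_log}) give
\begin{equation*}
|R^{1/2}Gv|^2\le\int_{1/b}^{b^2}\frac{ds}s\int_0^\infty|R^{1/2}F_sv|^2ds
\le6\ln b\cdot v'(\ln P_j-\ln P)v\enspace.
\end{equation*}
Writing $\pi v=Gv+(\pi I-G)v$ we conclude that
\begin{equation*}
\pi^2v'R_jv\le12\ln b\cdot v'(\ln P_j-\ln P_{j-1})v+\frac{32\tr R_j}b
\enspace.
\end{equation*}
The logarithms telescope, and so
$\pi^2\sum_jv'R_jv\le12\ln^2b+32\le44\ln^2b$.
\end{proof}

\appendixsection{Matrix Exponential Weights}
\label{app_mw}

This appendix proves Lemma~\ref{lem_mw}. The argument is a standard one
(cf.\ \cite{TRW,SL}) combined with doubling.

\begin{proof}
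Put $\hat r_t=\diag(r_t,-r_t)$, which has trace 0. Let $X=X_+-X_-$ be
the decomposition into positive and negative parts. Add a non-negative
multiple of $I$ to $\diag(X_+,X_-)$ to get $\hat X\succeq0$ with
$\tr\hat X=1$. Then $\langle\hat X,\hat r_t\rangle=\langle X,r_t\rangle$.

Let $\sigma_t=\|\sum_{s\le t}r_s^2\|_\infty^{1/2}$, and output $u_t=0$
while $\sigma_t=0$. For $b=2^j$, $j\in\mathbb Z$, the steps with
$b/2<\sigma_t\le b$ form a phase. Within it let $\eta=1/(4b)$ and
$Z_t=\eta e_t\hat r_t$. Let $\Psi_t$ be the sum of $Z_s-Z_s^2$ over the
earlier steps of the phase, and output
\begin{equation*}
u_t=\tr(e^{\Psi_t}\hat r_t)/\tr e^{\Psi_t}\enspace.
\end{equation*}
Over the phase $\|\sum_tZ_t^2\|_\infty\le1/4$. In particular
$\|Z_t\|_\infty\le1/2$, which implies $e^{Z_t-Z_t^2}\preceq I+Z_t$. By
the Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$
\cite[Section~IX.3]{Bhatia}, the quantity $\ln\tr e^{\Psi}$ grows on
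step $t$ by at most $\ln(1+\eta e_tu_t)\le\eta e_tu_t$. It starts from
at most $\ln(2N)$ and is always at least $\langle\hat X,\Psi\rangle$.
The phase thus contributes at most $(\ln(2N)+1/4)/\eta\le8b\ln N$ to the
sum in the lemma. The values of $b$ that occur add up to at most
$4\sigma_T$.
\end{proof}

\appendixsection{A Lower Bound on a Determinant}
\label{app_det}

This appendix proves Lemma~\ref{lem_det}.

\begin{proof}
Let $P=(I+(ZZ')^{1/2})^{-1}$, with eigenvalues $p_j=1/(1+\sigma_j)$.
Factor $P=UO$, where $U$ is upper triangular with a positive diagonal
and $O$ is orthogonal. Since $I-U$ is upper triangular,
\begin{equation*}
2\langle I-U,Z\rangle\le\langle I-U,I-U\rangle+\sum_{s\le t}Z_{st}^2
\enspace.
\end{equation*}
So the left-hand side in the lemma is at most
$2\langle U,Z\rangle+T-2\tr U+\tr P^2$. Here
\begin{equation*}
\langle U,Z\rangle=\tr(OPZ)\le\|PZ\|_1=\sum_j(1-p_j)\enspace,
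\end{equation*}
and $u\ge1+\ln u$ gives $\tr U\ge T+\ln\det U=T+\sum_j\ln p_j$. We
arrive at the bound $\sum_j\left((1-p_j)^2-2\ln p_j\right)$. Finally,
$(1-p)^2\le1-p\le-\ln p$ for $p\in(0,1]$.
\end{proof}

\appendixsection{The Constant for Clipped Ridge Regression}
\label{app_four}

For signals in the unit ball of $\R^n$, the loss of ridge regression
clipped to $[-Y,Y]$ exceeds the right-hand side of (\ref{eq_ZK}) by at
most $4Y^2n\ln(1+T/(an))$ \cite{AW,ZK}. The Vovk--Azoury--Warmuth
predictor has 1 in place of 4 \cite{Vovk,AW}. The following proposition
shows that this gap is real for bounded signals. A similar effect is
known for plug-in codes \cite{GR}.

\begin{proposition}
For all $a>0$, $n\ge1$, and $\epsilon>0$ there is a sequence with
$|x_t|\le1$ and $y_t=\pm Y$ on which the above excess is at least
$(4-\epsilon)Y^2n\ln T$ for all large $T$.
\end{proposition}

\begin{proof}
We may take $Y=1$. First let $n=1$ and $l\ge2$. Repeat a block of $l$
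examples $(2/l,1)$ followed by one example $(1,-1)$. Each block adds 1
to $\sum x_ty_t$ and $s=1+4/l$ to $\sum x_t^2$. The ridge regression
coefficient therefore tends to $1/s<1$, and clipping affects only
finitely many steps.

By (\ref{eq_ZK}) the excess without clipping is $\sum_te_t^2h_tx_t$, a
sum of non-negative terms. On the last step of block $j$ we have
$h_tx_t=1/(a+js)$, and $e_t^2\to(1+1/s)^2$ as $j\to\infty$. The excess
is thus at least $\left((1+1/s)^2/s-o(1)\right)\ln T$, and the
coefficient tends to 4 as $l\to\infty$. For general $n$, assign the
blocks to the coordinate axes in turn.
\end{proof}

\end{document}
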